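# Exact Generative Modeling with Stein Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Stein transport fits a vector field by least squares on a conditional Stein equation. It has not been known what distribution the method generates, or whether a small excess risk says anything about its samples. We first show that the method is inconsistent: a Gaussian target is reproduced with half its covariance. We then show that the vectorised objective learns the exact drift of a different diffusion, whose state-dependent noise is read off the Jacobian of the same field. With this noise, and without retraining, generation is exact for every target with finite second moment and for every objective interpolating between score matching and vectorised Stein transport. For the discretised sampler with early stopping, an excess risk $\rho^2$ gives total variation error $\widetilde O(d^{5/2}\rho)$ in dimension $d$. No smoothness of the target or Lipschitz bound on the fitted field is needed, and the dependence on $\rho$ is optimal up to logarithms. Finally, a local filter recovers the true score from the biased field, with only logarithmic dependence on the dimension.

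## 1 Introduction

Diffusion models generate samples by reversing a noising process (Song et al., 2021). Their theory rests on two facts. The denoising objective is minimised by the true score (Vincent, 2011), and its excess risk bounds the error of the generated distribution (Chen et al., 2023; Benton et al., 2024; Li and Yan, 2025).

Chazal et al. (2026) proposed an alternative based on Stein transport (Nüsken, 2024). Their objective is a conditional upper bound on the squared residual of the Fokker–Planck equation, closely related to the divergence matching loss of Huang et al. (2025). It has a closed-form kernel minimiser, and its coordinatewise, or *vectorised*, form performs well on small datasets. They bound the excess risk at each fixed time and note that the objective may be biased. They leave open the error of the generated distribution and the design of principled hybrids with score matching.

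In this work, we address both problems. The bias is of order one and persists with infinite data. However, the optimality condition of the vectorised objective is itself a Fokker–Planck identity. The learned drift contracts too strongly, and the excess contraction is cancelled exactly by a diffusion term whose coefficient is a derivative of that drift. Only the noise in the sampler has to change.

Several earlier ideas are related. Jacobian penalties define contractive autoencoders, which recover the score as the penalty vanishes (Alain and Bengio, 2014). Rifai et al. (2012) sampled from them heuristically with Jacobian-shaped noise, and Graikos et al. (2026) study such penalties empirically in diffusion models. Courtade et al. (2019) obtain a Stein kernel as the Jacobian of a variational minimiser, and our optimality condition is of that kind. Convex functions of second derivatives are also dual to diffusion coefficients in stochastic optimal transport (Tan and Touzi, 2013). Ou et al. (2025) put the Jacobian of the true denoiser into the covariance of a sampling step, but that correction vanishes in continuous time, whereas ours does not. To our knowledge, neither the exactness result nor an error bound for a learned diffusion coefficient under $L^2$ error alone was previously available.

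**Contributions.**

- We identify the conditional Stein objectives as Jacobian-penalised score matching, and show that Stein transport halves the covariance of Gaussian targets (Theorem 3.2).
- We construct a sampler that is exact for the vectorised objective and all its hybrids with score matching (Theorem 4.2).
- We bound the total variation error of the discretised sampler by the excess risk (Theorem 5.1). The kernel estimator of Chazal et al. then gives a universally consistent generative model (Corollary 5.2).
- We show that, after an explicit filter, the same excess risk controls the score error up to logarithms (Theorem 5.3).

Section 2 recalls the objectives and Section 3 determines their bias. Section 4 gives the exact sampler and Section 5 the error bounds. Longer proofs are in the appendices.

**Notation.** We write $\gamma_d$ for the standard Gaussian law, $|\cdot|$ for the Euclidean or Frobenius norm, and $\odot$ for the coordinatewise product. For a measure $\nu$, a Markov kernel $P$ and a function $f$, we use the usual notation $\nu f$, $\nu P$ and $Pf$. The norm $\|\cdot\|_p$ is that of $L^p(q)$, where $q$ is the noised density at the time considered. The space $W^{1,2}(q)$ consists of the fields in $L^2(q)$ whose gradient is in $L^2(q)$. Constants $C$ are universal unless stated otherwise.

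## 2 Background: conditional Stein objectives

Let $X_\star\sim\pi_\star$. Our only standing assumption on the target is $\mathbb E|X_\star|^2<\infty$. The Ornstein–Uhlenbeck marginal $\pi_t$ is the law of $X_t=e^{-t}X_\star+\sigma_t\varepsilon$, where $\sigma_t^2=1-e^{-2t}$ and $\varepsilon\sim\gamma_d$ is independent of $X_\star$.

**Stein transport.** Fix $\alpha\ge0$. For a vector field $v$, Chazal et al. (2026) consider the coordinate residuals

$$r_m=\partial_mv_m(X_t)-\frac{\varepsilon_m}{\sigma_t}v_m(X_t)-\frac{e^{-t}}{\sigma_t}X_{\star,m}\varepsilon_m-\frac{e^{-2t}+\alpha}{\sigma_t^2}(1-\varepsilon_m^2).$$

The marginal, conditional and vectorised Stein risks are

$$R_t(v)=\mathbb E\Big(\mathbb E\Big[\sum_mr_m\,\Big|\,X_t\Big]\Big)^2,\qquad R_t^c(v)=\mathbb E\Big(\sum_mr_m\Big)^2,\qquad R_t^{\rm vec}(v)=\sum_m\mathbb E\,r_m^2 .$$

The last two are tractable. The estimator $\hat v_t$ minimises an empirical version of one of them, based on $n$ samples, plus a penalty $\lambda\|v\|^2_{\mathcal H^d}$ in a reproducing kernel Hilbert space. Samples are generated by an Euler–Maruyama discretisation of

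$$\mathrm d\bar X_u=-v_{T-u}(\bar X_u)\,\mathrm du+\sqrt{2\alpha}\,\mathrm dW_u,\qquad \bar X_0\sim\gamma_d,\quad 0\le u\le T. \tag{1}$$

Statements about the kernel estimator use the following assumption.

**Assumption 2.1.** The kernel is $C^2$ with bounded derivatives of orders zero to two, and $\mathcal H^d$ is dense in $W^{1,2}(\pi_t)$. As $n\to\infty$, we have $\lambda\to0$ and $n\lambda^3\to\infty$.

The Gaussian kernel satisfies the conditions on the kernel (Chazal et al., 2026, Section 5).

**Unit-noise coordinates.** Set $\tau=\log(e^{-t}/\sigma_t)$, which increases during generation, and let $Y=X_t/\sigma_t=e^\tau X_\star+\varepsilon$. Let $q=q_\tau$ be the density of $Y$. Its score is $s^*=\nabla\log q=-\mathbb E[\varepsilon\mid Y=\cdot\,]$, and

$$\partial_\tau q=-\nabla\cdot(yq)-\Delta q. \tag{2}$$

We represent a field $v$ by a score model $s$ and a denoiser $D$:

$$v(x)=-x-\frac{1+\alpha}{\sigma_t}\,s\Big(\frac{x}{\sigma_t}\Big),\qquad D(y)=y+s(y),\qquad J=\nabla D,\qquad J_m=\partial_mD_m. \tag{3}$$

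In these coordinates, (1) becomes $\mathrm dY=(Y+(1+\alpha)s_\tau(Y))\,\mathrm d\tau+\sqrt{2\alpha}\,\mathrm dW$. This equation preserves the path $(q_\tau)$ when $s=s^*$.

## 3 What Stein transport learns

Let $\mathcal L_0(s)=\mathbb E|s(Y)+\varepsilon|^2$ be the denoising score matching objective.

**Proposition 3.1 (Stein objectives as Jacobian penalties).** *For $s\in W^{1,2}(q)$,*

$$\frac{\sigma_t^4}{(1+\alpha)^2}R_t^c(v)=\mathcal L_0(s)+\mathbb E\operatorname{tr}(J^2),\qquad \frac{\sigma_t^4}{(1+\alpha)^2}R_t^{\rm vec}(v)=\mathcal L_0(s)+\sum_m\mathbb EJ_m^2.$$

*Proof.* Condition on $X_\star$ and put $w(\varepsilon)=s(e^\tau X_\star+\varepsilon)+\varepsilon$, so that $\nabla w=J$. Substituting (3) gives $r_m=-(1+\alpha)\sigma_t^{-2}(\partial_mw_m-\varepsilon_mw_m)$. Both identities now follow from the Skorokhod isometry (Nualart, 2006, Proposition 1.3.1), which for $w\in W^{1,2}(\gamma_d)$ reads

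$$\mathbb E\big[(\partial_iw_i-\varepsilon_iw_i)(\partial_jw_j-\varepsilon_jw_j)\big]=\mathbf 1_{i=j}\,\mathbb Ew_i^2+\mathbb E[\partial_jw_i\,\partial_iw_j].\qquad\square$$

The penalty has weight one at every noise level and sample size. Its effect can be computed exactly for Gaussian targets.

**Theorem 3.2 (Stein transport halves the covariance).** *Let $\pi_\star=\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$. Consider $R_t^c$, or $R_t^{\rm vec}$ if $\Sigma$ is diagonal.*

**(a)** *For every $\alpha\ge0$ and $t>0$, the unique minimiser over $W^{1,2}(\pi_t)$ is given by (3), with $s$ the true score for the target $\mathcal N(\mu,\Sigma/2)$. With these fields, the terminal law of (1) converges to $\mathcal N(\mu,\Sigma/2)$ in total variation as $T\to\infty$.*

**(b)** *Let $\alpha>0$ and suppose Assumption 2.1 holds. Let $n\to\infty$, then the mesh tend to zero, then $T\to\infty$. The output law of the kernel algorithm converges to $\mathcal N(\mu,\Sigma/2)$ in expected total variation.*

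The proof is in Appendix A. The Hellinger affinity between this limit and the target is $(8/9)^{d/4}$, so their total variation distance is at least $1-(8/9)^{d/4}$. Halving a Gaussian covariance changes neither the mean nor any regression function. Downstream prediction scores can therefore miss this error.

## 4 Stein transport with Jacobian noise

**Hybrid objectives.** For $\theta\in(0,1]$, define

$$\mathcal L_\theta(s)=\mathcal L_0(s)+\theta\sum_m\mathbb EJ_m^2.$$

By Proposition 3.1, $\mathcal L_1$ is the normalised vectorised Stein risk, and $\mathcal L_\theta=(1-\theta)\mathcal L_0+\theta\mathcal L_1$ interpolates between it and score matching.

**Proposition 4.1 (Structure of the minimiser).** *The objective $\mathcal L_\theta$ has a unique minimiser $s$ in $W^{1,2}(q)$. It is smooth and has the following properties for every $m$.*

**(a)** *$J_m\ge0$ everywhere.*

**(b)** *$q\,s_m=\partial_m\big(q\,(1+\theta J_m)\big)$.*

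**(c)** *$\mathbb E\exp(s_m(Y)^2/16)\le\sqrt2$. For every multi-index $\beta$ and every $p<\infty$, $\|\partial^\beta s_m\|_p\le C_{|\beta|,p}$, where the constant does not depend on $\pi_\star$, $d$, $\tau$ or $\theta$.*

**(d)** *For $\hat s\in W^{1,2}(q)$ and $\hat J_m=1+\partial_m\hat s_m$, the excess risk is*

$$\mathcal E(\hat s):=\mathcal L_\theta(\hat s)-\mathcal L_\theta(s)=\sum_m\big(\|\hat s_m-s_m\|_2^2+\theta\|\hat J_m-J_m\|_2^2\big).$$

The proof is in Appendix B. Part (b) says that the error in the drift carries the same probability flux as a diffusion term. Part (a) says that this term has the right sign to be cancelled by adding noise.

**Theorem 4.2 (Exact generation).** *Let $\alpha\ge0$ and $\theta\in(0,1]$, and let $s_\tau$ minimise $\mathcal L_\theta$ at time $\tau$. The equation*

$$\mathrm dY_\tau=\big(Y_\tau+(1+\alpha)s_\tau(Y_\tau)\big)\mathrm d\tau+\sqrt{2a_\tau(Y_\tau)}\odot\mathrm dW_\tau,\qquad a_m=\alpha+(1+\alpha)\theta J_m, \tag{4}$$

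*with $Y_{\tau_0}\sim q_{\tau_0}$, has a unique strong solution, and $Y_\tau\sim q_\tau$ for all $\tau\ge\tau_0$. In particular, $e^{-\tau}Y_\tau\sim\pi_\star*\mathcal N(0,e^{-2\tau}I)$.*

*Proof.* By Proposition 4.1(b) and (2),

$$-\nabla\cdot\big(q(y+(1+\alpha)s)\big)+\sum_m\partial_m^2(qa_m)=-\nabla\cdot(yq)-\Delta q=\partial_\tau q.$$

So $(q_\tau)$ solves the Fokker–Planck equation of (4), and $a_m\ge0$ by part (a).

We use the superposition principle (Trevisan, 2016, Theorem 2.5). It states that a narrowly continuous probability solution is the family of marginals of a solution to the martingale problem, provided the coefficients are integrable against $q_\tau\,\mathrm d\tau$. This holds on bounded intervals by part (c) and the moment assumption.

The map $\tau\mapsto s_\tau$ is continuous in $C^\infty_{\rm loc}$ (Appendix B, Step 4), and the square root of a nonnegative $C^2$ function is locally Lipschitz. Hence (4) has a unique strong solution up to explosion. It has the law of the martingale solution, so it does not explode and has marginals $q_\tau$. $\square$

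For vectorised Stein transport in the original variables, the correction replaces $\sqrt{2\alpha}$ in coordinate $m$ of (1) by

$$\sqrt{2\big(2\alpha+e^{-2t}-\sigma_t^2\,\partial_mv_m\big)}.$$

Noise is needed even when $\alpha=0$. Moreover, the uncorrected field fails the Stein equation for every nontrivial target.

**Corollary 4.3.** *Unless $\pi_\star$ is a point mass, the minimiser $v$ of $R_t^{\rm vec}$ satisfies $R_t(v)>0$ for every $t>0$.*

*Proof.* The conditional mean of $\sum_mr_m$ is a nonzero multiple of $q^{-1}\nabla\cdot(q(s-s^*))$. If it vanishes, testing against $|y|^2/2$ and using Proposition 4.1(b) gives $0=\mathbb E[(s-s^*)\cdot Y]=-\sum_m\mathbb EJ_m$. Part (a) then gives $J_m=0$, and part (b) gives $s=s^*$. Thus $\operatorname{Var}(e^\tau X_{\star,m}\mid Y)=1+\partial_ms_m^*=0$ for all $m$. The posterior is equivalent to $\pi_\star$, so $\pi_\star$ is a point mass. $\square$

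**Discretisation.** By Proposition 3.1, the minimiser $s$ does not depend on the value of $\alpha$ used in training. We therefore sample with $\alpha=1$.

---

**Algorithm 1** Stein Transport with Jacobian Noise

**Require:** grid $\tau_k=\tau_0+kh$ for $0\le k\le N$, weight $\theta$, fitted fields $\hat s_k$ at times $\tau_k$.

1. Set $\eta=(1-e^{-2h})/2$ and draw $Y_0\sim\gamma_d$.
2. For $k=0,\dots,N-1$, set $\hat a_m=1+2\theta\,\big(1+\partial_m\hat s_{k,m}(Y_k)\big)_+$, draw $\xi_k\sim\gamma_d$, and update
$$Y_{k+1}=e^h\big(Y_k+2\eta\,\hat s_k(Y_k)+\sqrt{2\eta\hat a}\odot\xi_k\big).$$
3. Return $e^{-\tau_N}Y_N$.

---

For the kernel estimator, the derivatives in step 2 are available in closed form.

## 5 Theoretical guarantees for the corrected sampler

Write $\Lambda=Nh$, $\delta=e^{-\tau_N}$ and $\pi_\star^\delta=\pi_\star*\mathcal N(0,\delta^2I)$. Let $\hat\pi$ be the output law of Algorithm 1 given the fitted fields, and let $\mathcal E_k$ be the excess risk of $\hat s_k$. For $\theta=1$, $\mathcal E_k$ is the excess vectorised Stein risk multiplied by $\sigma_t^4/(1+\alpha)^2$.

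**Theorem 5.1 (From excess risk to total variation).** *Let $\theta\in(0,1]$, $h\le1/8$ and $\Lambda\ge1$. Let $\hat s_k\in C^1\cap W^{1,2}(q_{\tau_k})$ be possibly random fields with $\mathbb E\,\mathcal E_k\le\rho^2$ for all $k$. Then*

$$\mathbb E\,\mathrm{TV}(\hat\pi,\pi_\star^\delta)\le e^{\tau_0}\mathbb E|X_\star|+C\Big(\frac{d^4\Lambda^2}{N}+d^{5/2}(\Lambda+\log N)\,\rho+N\rho^2\Big).$$

*If $0<\rho\le1$ and $N=\lceil8d^2\Lambda/\rho\rceil$, the second term is at most $Cd^{5/2}(\Lambda+\log(d/\rho))\,\rho$.*

The length $\Lambda$ need only be logarithmic in $\mathbb E|X_\star|/(\delta\rho)$.

The proof is in Appendix C. Girsanov's theorem does not apply, because diffusions with different noise coefficients are mutually singular. Its discrete version gives only $\sqrt N\rho$. We instead show that later steps smooth out the first-order effect of an error in the noise, so that only second-order errors accumulate with $N$. Giapitzakis et al. (2026) separate first- and second-order effects in a similar way for drift errors under constant noise. Errors in the noise also require second derivatives of the backward solution, which we control using Proposition 4.1(c).

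**Optimality in $\rho$.** Take $\theta=1$ and the targets $\mathcal N(0,I)$ and $\mathcal N(\rho e_1,I)$. By Theorem 3.2, their minimisers differ by a constant of norm $\rho e^\tau/(1+e^{2\tau}/2)\le\rho$. One family of fields therefore has excess risk at most $\rho^2$ for both targets. For $\delta,\rho\le1$, any sampler that sees only the fields has error at least $\rho/C$ on one of them.

**Corollary 5.2 (Universal consistency).** *Suppose Assumption 2.1 holds. Run Algorithm 1 with $\theta=1$ and the vectorised kernel estimator, converted by (3). On any fixed grid with $h\le1/8$ and $\Lambda\ge1$,*

$$\limsup_{n\to\infty}\mathbb E\,\mathrm{TV}(\hat\pi,\pi_\star^\delta)\le e^{\tau_0}\mathbb E|X_\star|+Cd^4\Lambda^2/N.$$

*Letting $N\to\infty$, and then $\tau_0\to-\infty$ and $\delta\to0$, the output converges weakly to $\pi_\star$. It converges in total variation if $\pi_\star$ has a density.*

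This follows from Theorem 5.1 and Lemma A.1. The estimator and the order of limits are those of Theorem 3.2(b); only the sampler differs.

**Recovering the score.** With $A_m=1+\theta J_m$, Proposition 4.1(b) reads

$$s_m^*=s_m/A_m-\partial_m\log A_m. \tag{5}$$

The excess risk does not control the last derivative, so we move it onto a filter.

Fix an integer $K\ge1$, and let $\mathsf p_j$ be the orthonormal Legendre polynomials on $[-1,1]$. Put

$$\psi=\sum_{j\le K+1}\mathsf p_j'(0)\,\mathsf p_j,\qquad \kappa(z)=-\int_{-1}^z\psi,\qquad \ell=\frac1{64\sqrt K},\qquad \hat A_m=1+\theta(\hat J_m)_+.$$

Let $\tilde s_m(y)$ be the projection onto $[-2\sqrt K,2\sqrt K]$ of

$$\int_{-1}^1\Big[\kappa(z)\frac{\hat s_m}{\hat A_m}(y+\ell ze_m)-\frac{\psi(z)}{\ell}\log\hat A_m(y+\ell ze_m)\Big]\mathrm dz. \tag{6}$$

**Theorem 5.3 (From excess risk to score error).** *For every $\theta\in(0,1]$ and every $\hat s\in C^1\cap W^{1,2}(q)$,*

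$$\|\tilde s-\nabla\log q\|_2^2\le C\big(K^4\,\mathcal E(\hat s)+d\,e^{-K/4}\big).$$

The proof is in Appendix D. If $\mathcal E(\hat s)\le\rho^2\le1$, then $K=\lceil4\log(ed/\rho^2)\rceil$ gives squared score error at most $C\rho^2\log^4(ed/\rho)$. Sampling guarantees that require only an $L^2$-accurate score, such as those of Benton et al. (2024) and Li and Yan (2025), therefore transfer to vectorised Stein training with a logarithmic loss. The computational price is one line integral per coordinate.

**Limitations and outlook.** For the non-vectorised objective, the calculation in Theorem 4.2 gives the diffusion matrix $\alpha I+(1+\alpha)(J+J^\top)/2$. It is positive semidefinite for nondegenerate Gaussian targets, but we have not proved this in general. We do not know whether the powers of $d$ or the term $N\rho^2$ in Theorem 5.1 are necessary. Our results are theoretical, and they do not determine which $\theta$ is best at a given sample size.

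## A Proof of Theorem 3.2

We first record a standard consistency property of ridge regression.

**Lemma A.1.** *Under Assumption 2.1, at each fixed $t>0$, the expected excess of $R_t^c$ or $R_t^{\rm vec}$ at its kernel estimator, over the infimum on $W^{1,2}(\pi_t)$, tends to zero.*

*Proof.* Each regression has risk $R(v)=\mathbb E(\langle v,\Phi\rangle-\Psi)^2$. Up to constants depending on $t$, $d$, $\alpha$ and the kernel, $\|\Phi\|\lesssim1+|\varepsilon|$ and $|\Psi|\lesssim(1+|X_\star|)(1+|\varepsilon|^2)$. By independence, $\mathbb E\|\Phi\|^4$ and $\mathbb E[\Psi^2\|\Phi\|^2]$ are finite.

The population ridge solution $v_\lambda$ satisfies $\lambda\|v_\lambda\|^2\le\mathbb E\Psi^2$, and $R(v_\lambda)$ tends to the infimum over the RKHS. This equals the infimum over $W^{1,2}(\pi_t)$, by density and Proposition 3.1. Writing $\hat{\mathbb E}$ for the sample mean,

$$\big(\hat{\mathbb E}[\Phi\otimes\Phi]+\lambda\big)(\hat v-v_\lambda)=(\hat{\mathbb E}-\mathbb E)\big[(\Psi-\langle v_\lambda,\Phi\rangle)\Phi\big].$$

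Hence $\mathbb E\|\hat v-v_\lambda\|^2=O(1/(n\lambda^3))$. The claim follows because $\sqrt R$ is Lipschitz on the RKHS. $\square$

**Part (a).** Put $\Sigma_\tau=e^{2\tau}\Sigma$. The scores for the targets $\mathcal N(\mu,\Sigma)$ and $\mathcal N(\mu,\Sigma/2)$ are

$$s^*=-(\Sigma_\tau+I)^{-1}(y-e^\tau\mu),\qquad s=-(\Sigma_\tau/2+I)^{-1}(y-e^\tau\mu).$$

The matrix $J=I-(\Sigma_\tau/2+I)^{-1}$ is constant and symmetric, and $(I+J)s^*=s$. By Proposition 3.1, half the first variation of the normalised $R_t^c$ at $s$ in direction $\phi$ is

$$\mathbb E[(s-s^*)\cdot\phi+\operatorname{tr}(J\nabla\phi)]=\mathbb E[(s-s^*-Js^*)\cdot\phi]=0.$$

The excess at $s+\phi$ is therefore

$$\mathbb E(\nabla\cdot\phi-\varepsilon\cdot\phi)^2\ge\mathbb E\operatorname{Var}(\varepsilon\cdot\phi\mid Y)=\mathbb E\big[\phi^\top\Sigma_\tau(\Sigma_\tau+I)^{-1}\phi\big].$$

If $\Sigma$ is diagonal, the vectorised objective has the same first variation, and its excess is at least $\|\phi\|_2^2$. In both cases $s$ is the unique minimiser.

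Thus (1) is an exact reverse dynamics for $\mathcal N(\mu,\Sigma/2)$. By data processing, its error is at most the distance between $\gamma_d$ and the time-$T$ marginal of that target. This distance tends to zero.

**Part (b).** Fix the grid. Lemma A.1 and the lower bounds on the excess give $\mathbb E\|\hat v_t-v_t\|^2_{L^2(\pi_t)}\to0$ at each grid time.

Since $\alpha>0$, the total variation between the fitted and population transitions from $x$ is at most a grid-dependent constant times $\min(1,|\hat v_t(x)-v_t(x)|)$. The marginals of the population chain are absolutely continuous with respect to $\pi_t$. By telescoping and bounded convergence, the expected distance between the two chains tends to zero.

The population drift is affine, with coefficients smooth on $[0,T]$. The population chain is therefore Gaussian, and its terminal mean and covariance converge to those of (1) as the mesh vanishes. The limiting covariance is nondegenerate, so this convergence holds in total variation. Part (a) completes the proof. $\square$

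## B Proof of Proposition 4.1

In Steps 1–3, assume $|e^\tau X_\star|\le\varrho$. Then $q$ has Gaussian tails. The posterior mean $D^*=y+s^*$ is bounded with all its derivatives, which are posterior cumulants. In particular, $\partial_mD_m^*\ge0$.

Fix $m$, write $y=(x,z)$ with $x=y_m$, and denote $\partial_m$ by a prime. Let $Lg=g''+s_m^*g'=q^{-1}(qg')'$.

**Step 1: construction.** For $f\in C_b(\mathbb R)$, let $g=G_zf$ minimise $\int((g-f)^2+\theta g'^2)\,q(x,z)\,\mathrm dx$ over the weighted Sobolev space. Truncation gives $\|g\|_\infty\le\|f\|_\infty$. The optimality condition gives $g\in C^2$, $g-\theta Lg=f$, and

$$\theta\,q\,g'(x)=\int_{-\infty}^xq\,(g-f)=-\int_x^\infty q\,(g-f).$$

Since $|s_m^*+x|\le\varrho$, we have $\int_x^\infty q\le C_\varrho\,q(x,z)$ for $x\ge0$, and symmetrically for $x\le0$. So $G_z:C_b\to C_b^1$ is bounded uniformly in $z$.

Any solution in $C^2\cap C_b^1$ satisfies the weak optimality condition, and hence equals $G_zf$. For $\tilde z$ near $z$, it follows that

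$$G_{\tilde z}=G_z\Big(I-\theta\big(D_m^*(\cdot,\tilde z)-D_m^*(\cdot,z)\big)\partial_xG_z\Big)^{-1}.$$

By the Neumann series, $z\mapsto D_m(\cdot,z):=G_zD_m^*(\cdot,z)$ is smooth into $C_b^1$, with bounded derivatives. The differential equation then shows that $D_m$ is smooth on $\mathbb R^d$, with polynomially bounded derivatives. For $s_m=D_m-y_m$, the equation has the equivalent forms

$$\theta(qJ_m)'=q(D_m-D_m^*),\qquad s_m-\theta Ls_m=(1+\theta)s_m^*. \tag{7}$$

The first of these is (b).

**Step 2: positivity.** Along each line, $qJ_m\to0$ at $\pm\infty$. Suppose $qJ_m$ has a negative minimum. At that point, (7) gives $D_m=D_m^*$, and hence $\theta(qJ_m)''=q(J_m-\partial_mD_m^*)<0$. This is impossible at a minimum, which proves (a).

**Step 3: moments.** Let $g-\theta Lg=f$, where $g$ is smooth with polynomially bounded derivatives, and let $p$ be even. Multiplying by $g^{p-1}$ and integrating against $q$ gives $\|g\|_p\le\|f\|_p$. Hence $\theta\|Lg\|_p\le2\|f\|_p$. Another integration by parts gives

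$$\mathbb E\,g'^p=-(p-1)\,\mathbb E[g\,g'^{p-2}Lg]+(p-2)\,\mathbb E[g\,s_m^*\,g'^{p-1}].$$

By Hölder's inequality,

$$\|g'\|_p^2\le p\|g\|_p\|Lg\|_p+p\|g\|_{2p}\|s_m^*\|_{2p}\|g'\|_p.$$

Since $\|s_m^*\|_{2p}\le\|\varepsilon_m\|_{2p}$ and $\theta\le1$, we obtain

$$\|g\|_p+\theta\|g'\|_p\le C_p\|f\|_{2p}. \tag{8}$$

Each ratio $\partial^\beta q/q$ is the conditional expectation of a Hermite polynomial in $\varepsilon$, up to sign. The derivatives of $s_m^*$ are polynomials in these ratios, so $\|\partial^\beta s_m^*\|_p\le C_{|\beta|,p}$. Differentiating (7) gives

$$(I-\theta L)\partial^\beta s_m=(1+\theta)\partial^\beta s_m^*+\sum_{\beta'<\beta}\binom\beta{\beta'}\,(\partial^{\beta-\beta'}s_m^*)\;\theta\,\partial_m\partial^{\beta'}s_m.$$

Induction on $|\beta|$, using (8) and Hölder's inequality, yields $\|\partial^\beta s_m\|_p+\theta\|\partial_m\partial^\beta s_m\|_p\le C_{|\beta|,p}$ for all $p$.

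Finally, (7) gives $\|s_m\|_p\le2\|\varepsilon_m\|_p$ for even $p$. Summing the exponential series gives $\mathbb Ee^{s_m^2/16}\le\mathbb Ee^{\varepsilon_m^2/4}=\sqrt2$. This proves (c).

**Step 4: general targets.** Condition $\pi_\star$ on balls of increasing radius. The noised densities converge to $q>0$ in $C^\infty_{\rm loc}$. By (c), the corresponding fields are bounded in every local Sobolev space, so a subsequence converges in $C^\infty_{\rm loc}$. The limit $s$ satisfies (a) and (b), and it satisfies (c) by Fatou's lemma.

By (b), (c) and a cutoff argument,

$$\mathbb E[(s_m-s_m^*)\phi_m+\theta J_m\partial_m\phi_m]=0\qquad\text{for all }\phi\in W^{1,2}(q).$$

Since $\mathcal L_0(\hat s)-\|\hat s-s^*\|_2^2$ is constant, expanding the squares gives (d). Hence $s$ is the unique minimiser. The same compactness and uniqueness argument, applied along $\tau_j\to\tau$, shows that $\tau\mapsto s_\tau$ is continuous in $C^\infty_{\rm loc}$. $\square$

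## C Proof of Theorem 5.1

Write $q_k=q_{\tau_k}$, and note that $h/2\le\eta\le h\le1/8$. Let $\hat P_k$ be the transition kernel of Algorithm 1. Let $P_k$ be the same kernel with the exact minimiser in place of $\hat s_k$.

### C.1 The error of one step with the exact minimiser

**Lemma C.1.** *Let $c\in\{2,3\}$ and $b_m=4-c+4\theta J_m\ge1$. Let $Q^{(c)}(y,\cdot)=\mathcal N(y+2\eta s(y),\,\eta\operatorname{diag}b(y))$. Then*

$$\big\|qQ^{(c)}-\operatorname{Law}(e^\tau X_\star+\sqrt{1-c\eta}\,\varepsilon)\big\|_{L^1}\le\omega:=Cd^4\eta^2.$$

*In particular, $\|q_kP_k-q_{k+1}\|_{L^1}\le\omega$.*

*Proof.* Take $f\in C_c^\infty$ with $|f|\le1$, and an independent $\xi\sim\gamma_d$. For $u\in[0,\eta]$, put

$$F(u)=\mathbb Ef\big(Y+2us(Y)+\sqrt{ub(Y)}\odot\xi\big),\qquad G(u)=\mathbb Ef\big(e^\tau X_\star+\sqrt{1-cu}\,\varepsilon\big).$$

Then $F(0)=G(0)$. By Proposition 4.1(b),

$$F'(0)=\sum_m\mathbb E\big[2s_m\partial_mf+\tfrac12b_m\partial_m^2f\big]=-\tfrac c2\,\mathbb E\Delta f(Y)=G'(0).$$

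Gaussian integration by parts gives $|G''|\le Cd^2$. It remains to show that $|F''(u)|\le Cd^4$ for $u>0$.

Let $\varphi(y,\cdot)$ be the density of $\mathcal N(2us(y),u\operatorname{diag}b(y))$. Then $F''(u)$ is a sum of at most $4d^2$ terms of the form

$$\iint q(y)\,\varphi(y,x)\,\zeta(y)\,\partial^\beta f(y+x)\,\mathrm dx\,\mathrm dy,$$

where $|\beta|\le4$ and $\zeta$ is a product of two of the coefficients $2s_m$ and $b_m/2$. Integrating by parts in $y$ bounds each term by $\iint|\partial_y^\beta(q\varphi\zeta)|$.

Put $\xi_j=(x_j-2us_j)/\sqrt{ub_j}$. Up to an additive constant, $\log\varphi=\sum_jl_j$, where $l_j=-\frac12\log b_j-\frac12\xi_j^2$. Every $y$-derivative of $l_j$ is a polynomial in $\xi_j$, $\sqrt u$, $b_j^{-1/2}$ and derivatives of $s_j$ and $b_j$. By Proposition 4.1(c), its moments under $q\varphi$ have universal bounds. The first derivatives are

$$\partial_il_j=\frac{\partial_ib_j}{2b_j}(\xi_j^2-1)+2\sqrt{u/b_j}\;\xi_j\,\partial_is_j.$$

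Given $y$, these are centred and independent over $j$. The Marcinkiewicz–Zygmund inequality therefore bounds the $L^p(q\varphi)$ norm of $\partial_i\log\varphi$ by $C_p\sqrt d$. Derivatives of $\log\varphi$ of orders two to four have norm at most $C_pd$.

It follows that $\partial_y^\beta\varphi/\varphi$ has norm at most $C_pd^{|\beta|/2}$. By the Leibniz rule and Hölder's inequality, each term is at most $Cd^2$, so $|F''|\le Cd^4$.

The last assertion is the case $c=2$, because $e^{2h}(1-2\eta)=1$. $\square$

### C.2 A second-order energy estimate

Fix a measurable $f$ with $0\le f\le1$. Define $U_N=f$ and $U_k=P_kU_{k+1}$. Let $\Pi$ denote convolution with $\mathcal N(0,\eta I)$, and let $Q_k$ be the kernel $Q^{(3)}$ at time $\tau_k$. From now on, $b_m=1+4\theta J_m$. Set

$$w_k=\Pi[U_{k+1}(e^h\cdot)],\qquad g_k=Q_k\nabla w_k,\qquad H_k=Q_k\nabla^2w_k.$$

Then $U_k=Q_kw_k$, $w_k\in C_b^\infty$ and $|\nabla w_k|\le\eta^{-1/2}$.

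**Lemma C.2.** *With $\chi_k=\min(1,(N-k)\eta)$,*

$$\sum_{k<N}\eta\chi_k\big(\|g_k\|_2^2+\|H_k\|_2^2\big)\le Cd^5\Lambda.$$

*Proof.* Define

$$\Gamma_k=\frac{Q_k|\nabla w_k|^2-|g_k|^2}{\eta}\le\eta^{-2},\qquad S_k^2=q_k\Gamma_k,\qquad B_k=q_kQ_k|\nabla w_k|^2=\|g_k\|_2^2+\eta S_k^2.$$

**Step 1: first derivatives.** Bessel's inequality for the first Hermite polynomials gives $\eta|\nabla w_k|^2\le\Pi[U_{k+1}^2(e^h\cdot)]-w_k^2$. Apply $q_kQ_k$, and use Jensen's inequality and Lemma C.1, to obtain

$$\eta B_k\le q_{k+1}U_{k+1}^2-q_kU_k^2+\omega.$$

Summing over $k$ gives

$$\sum_k\eta B_k\le1+N\omega\le Cd^4\Lambda. \tag{9}$$

**Step 2: pointwise bounds.** We drop the index $k$. Apply Bessel's inequality for the first and second Hermite polynomials to each $\partial_jw$ under $Q(y,\cdot)$. Since $b_m\ge1$,

$$|H|^2+\frac\eta2\sum_{j,m}(Q\partial_m^2\partial_jw)^2\le\Gamma. \tag{10}$$

For $\phi\in C_b^\infty$,

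$$\nabla Q\phi=Q\nabla\phi+\eta\sum_m\big(2\nabla s_m\,Q\partial_m\phi+\tfrac12\nabla b_m\,Q\partial_m^2\phi\big).$$

Let $M=1+2|\nabla s|+|\nabla b|$, so that $\|M\|_p\le C_pd$ by Proposition 4.1(c). Taking $\phi=w$ and $\phi=\partial_jw$ gives

$$|\nabla U-g|\le\eta M(|g|+\sqrt\Gamma)\le2M,\qquad|\nabla g|\le(1+2\sqrt\eta M)\sqrt\Gamma. \tag{11}$$

Since $\eta\sqrt\Gamma\le1$, we also have $\eta\,q(M^2\Gamma)\le q(M^2\sqrt\Gamma)\le Cd^2S$. Hence $\|\nabla g\|_2\le C(S+d^2)$.

**Step 3: interpolation.** Write $|g|^4=|g|^2g\cdot\nabla U+|g|^2g\cdot(g-\nabla U)$. Integrate the first term by parts against $q$. This is justified because $qU|g|^2g$ and its divergence are integrable, by (11). As $0\le U\le1$,

$$\|g\|_4^4\le q\big(3\sqrt d\,|g|^2|\nabla g|+|g|^3(|s^*|+2M)\big)\le3\sqrt d\,\|g\|_4^2\|\nabla g\|_2+Cd\,\|g\|_4^3.$$

Thus $\|g\|_4^2\le C\sqrt d\,(S+d^2)$, and so $\|Mg\|_2^2\le Cd^{5/2}(S+d^2)$. The first bound in (11) and Young's inequality now give

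$$\begin{aligned}\|\nabla U\|_2^2&\le\|g\|_2^2+\eta\big(4\|Mg\|_2^2+2\|Mg\|_2S+Cd^2S\big)\\&\le\|g\|_2^2+\eta\big(\tfrac12S^2+Cd^5\big)=B-\tfrac\eta2S^2+Cd^5\eta.\end{aligned} \tag{12}$$

**Step 4: summation.** Let $1\le k<N$, and let $\nu$ be the law of $e^{\tau_{k-1}}X_\star+\sqrt{1-3\eta}\,\varepsilon$. The dilation of $\nu\Pi$ by $e^h$ is $q_k$. By Lemma C.1 with $c=3$ and Jensen's inequality,

$$B_{k-1}\le\nu|\nabla w_{k-1}|^2+\omega/\eta\le e^{2h}\|\nabla U_k\|_2^2+\omega/\eta.$$

Combining this with (12) and $e^{-2h}=1-2\eta$ gives

$$\tfrac\eta2S_k^2\le B_k-B_{k-1}+2\eta B_{k-1}+Cd^5\eta.$$

By (12), this also holds for $k=0$ with $B_{-1}=0$. Multiply by $\chi_k$ and sum by parts. Since $\chi_N=0$ and $0\le\chi_k-\chi_{k+1}\le\eta$,

$$\tfrac12\sum_k\eta\chi_kS_k^2\le3\sum_k\eta B_k+Cd^5\Lambda.$$

The lemma follows from (9), (10) and $\|g_k\|_2^2\le B_k$. $\square$

### C.3 Comparison of the two chains

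Starting from $q_0$ instead of $\gamma_d$ changes the output by at most $\mathrm{TV}(q_0,\gamma_d)\le e^{\tau_0}\mathbb E|X_\star|$. We therefore start from $q_0$, and we condition on the fitted fields.

**Step 1: local error.** Let $\Delta_k=(\hat P_k-P_k)U_{k+1}$. Then $\Delta_k=(\hat Q_k-Q_k)w_k$, where $\hat Q_k$ uses $\hat s_k$ and $\hat b_m=1+4\theta(\hat J_m)_+$. Since $J_m\ge0$, we have $|\hat b_m-b_m|\le4\theta|\hat J_m-J_m|$.

Interpolate linearly between the means and the variances of these two Gaussians. All variances are at least $\eta$. For the interpolating density $\varphi$, we have $\ddot\varphi/\varphi=(\log\varphi)^{\cdot\cdot}+((\log\varphi)^{\cdot})^2$. The first derivative of $\log\varphi$ is a sum of independent centred terms, so both summands have absolute mean at most $C(\eta|\hat s-s|^2+|\hat b-b|^2)$. Taylor's formula gives

$$|\Delta_k|\le\eta\big(2|\hat s-s|\,|g_k|+\tfrac12|\hat b-b|\,|H_k|\big)+C\big(\eta|\hat s-s|^2+|\hat b-b|^2\big).$$

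By Proposition 4.1(d), the Cauchy–Schwarz inequality and Lemma C.2,

$$\sum_kq_k|\Delta_k|\le C\Big(d^5\Lambda\sum_k\frac{\eta\,\mathcal E_k}{\chi_k}\Big)^{1/2}+C\sum_k\mathcal E_k. \tag{13}$$

The formula for Gaussian relative entropy, with $x-1-\log x\le(x-1)^2/x$, also gives

$$q_k\,\mathrm{KL}(P_k\|\hat P_k)\le\eta\|\hat s-s\|_2^2+2\theta^2\sum_m\|\hat J_m-J_m\|_2^2\le2\mathcal E_k. \tag{14}$$

**Step 2: stopping.** Let $\hat{\mathbb P}$ be the law of the fitted chain. Under $\hat{\mathbb P}$, the process $U_k(Y_k)-\sum_{j<k}\Delta_j(Y_j)$ is a martingale.

Put $V=\min(1,\sum_k|\Delta_k(Y_k)|)$. Let $\varsigma$ be the first $k<N$ with $\sum_{j\le k}|\Delta_j(Y_j)|>1$, and let $\varsigma=N$ if there is none. Both $\sum_{j<\varsigma}|\Delta_j(Y_j)|$ and $\mathbf 1_{\varsigma<N}$ are at most $V$. Optional stopping and $0\le U_k\le1$ give

$$|\hat{\mathbb E}f(Y_N)-q_0U_0|\le2\,\hat{\mathbb E}V.$$

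Moreover, $|q_0U_0-q_Nf|\le N\omega$ by Lemma C.1.

**Step 3: change of measure.** We use an auxiliary chain dominated by the true marginals, a device also used by Li and Yan (2025) and Aghapour and Bayraktar (2026).

After step $k$, raise a permanent flag with probability $(1-q_{k+1}/(q_kP_k))_+(Y_{k+1})$. Under $\hat{\mathbb P}$, the flag does not affect the motion. Under a second law $\tilde{\mathbb P}$, the chain moves by $P_k$ until it is flagged and by $\hat P_k$ afterwards.

By induction, the unflagged sub-density under $\tilde{\mathbb P}$ at time $k$ is at most $q_k$. The flag is therefore raised with total probability at most $\sum_k\int(q_kP_k-q_{k+1})_+\le N\omega$. Using the chain rule for relative entropy and (14), we obtain

$$\tilde{\mathbb E}V\le N\omega+\sum_kq_k|\Delta_k|,\qquad\mathrm{KL}(\tilde{\mathbb P}\|\hat{\mathbb P})\le2\sum_k\mathcal E_k.$$

The path densities satisfy $\hat p\le2\tilde p+2(\sqrt{\hat p}-\sqrt{\tilde p})^2$, and $\int(\sqrt{\hat p}-\sqrt{\tilde p})^2\le\mathrm{KL}(\tilde{\mathbb P}\|\hat{\mathbb P})$. Since $0\le V\le1$, it follows that

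$$\hat{\mathbb E}V\le2\,\tilde{\mathbb E}V+2\,\mathrm{KL}(\tilde{\mathbb P}\|\hat{\mathbb P}).$$

**Step 4: conclusion.** Steps 2 and 3, together with (13), give

$$|\hat{\mathbb E}f(Y_N)-q_Nf|\le C\Big[N\omega+\Big(d^5\Lambda\sum_k\frac{\eta\,\mathcal E_k}{\chi_k}\Big)^{1/2}+\sum_k\mathcal E_k\Big].$$

The right-hand side does not depend on $f$, so it bounds the total variation distance. This distance is unchanged by the final rescaling, which maps $q_N$ to $\pi_\star^\delta$.

We have $N\omega\le Cd^4\Lambda^2/N$ and $\sum_k\eta/\chi_k\le\Lambda+1+\log N$. Taking expectations over the fields and applying Jensen's inequality proves the theorem. $\square$

## D Proof of Theorem 5.3

Fix $m$, and let $\mathcal E^m$ be the $m$-th summand in Proposition 4.1(d).

**Step 1: the filter.** For every polynomial $P$ of degree at most $K+1$, $\int\psi P=P'(0)$. Hence $\kappa(\pm1)=0$ and $\int\kappa P'=P'(0)$. Thus $\kappa$ reproduces the value at zero of every polynomial of degree at most $K$. The standard bound $|\mathsf p_j'(0)|\le Cj$ gives $\int\psi^2+\int\kappa^2\le CK^3$.

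Let $\hat I(y)$ be the integral (6), and let $I(y)$ be the same integral for the exact minimiser. By (5) and integration by parts,

$$I(y)=\int_{-1}^1\kappa(z)\,s_m^*(y+\ell ze_m)\,\mathrm dz.$$

**Step 2: analyticity at typical points.** Let

$$\mathcal G=\big\{y:\mathbb E[e^{\varepsilon_m^2/4}\mid Y=y]\le e^K\big\}.$$

By Markov's inequality, $q(\mathcal G^c)\le\sqrt2e^{-K}$. By Jensen's inequality, $|s_m^*|\le2\sqrt K$ on $\mathcal G$. The function

$$\zeta\mapsto\frac{q(y+\zeta e_m)}{q(y)}=\mathbb E\big[e^{-\zeta\varepsilon_m-\zeta^2/2}\mid Y=y\big]$$

is entire. For complex $|\zeta|\le8\ell$, the exponent has modulus at most $\frac18\big(\frac{\varepsilon_m^2}{4K}+\frac54\big)$. For $y\in\mathcal G$, Jensen's inequality therefore gives

$$\Big|\frac{q(y+\zeta e_m)}{q(y)}-1\Big|\le e^{9/32}-1\le\frac12. \tag{15}$$

The logarithm of this ratio is holomorphic and bounded by one on the disc. By Cauchy's estimates, $\zeta\mapsto s_m^*(y+\zeta e_m)$ differs from its Taylor polynomial of degree $K$ by at most $C\ell^{-1}4^{-K}$ on $[-\ell,\ell]$. Step 1 then yields

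$$|I-s_m^*|\le CK^24^{-K}\le Ce^{-K}\qquad\text{on }\mathcal G.$$

**Step 3: stability.** By (15), $q(y)\le2q(y+\ell ze_m)$ for $y\in\mathcal G$ and $|z|\le1$. The Cauchy–Schwarz inequality and a change of variables give

$$\|(\hat I-I)\mathbf 1_{\mathcal G}\|_2^2\le CK^3\Big\|\frac{\hat s_m}{\hat A_m}-\frac{s_m}{A_m}\Big\|_2^2+CK^4\|\log\hat A_m-\log A_m\|_2^2.$$

Since $A_m,\hat A_m\ge1$, we have $|\log\hat A_m-\log A_m|\le\theta|\hat J_m-J_m|$ and

$$\Big|\frac{\hat s_m}{\hat A_m}-\frac{s_m}{A_m}\Big|\le|\hat s_m-s_m|+\sqrt{32K}\,\theta|\hat J_m-J_m|+|s_m|\mathbf 1_{\{s_m^2>32K\}}.$$

By Proposition 4.1(c), the last term has second moment at most $Ce^{-K}$. Hence

$$\|(\hat I-I)\mathbf 1_{\mathcal G}\|_2^2\le C\big(K^4\mathcal E^m+K^3e^{-K}\big).$$

**Step 4: conclusion.** On $\mathcal G$, projection onto $[-2\sqrt K,2\sqrt K]$ cannot increase the distance to $s_m^*$. On the complement, the Cauchy–Schwarz inequality gives

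$$\|(\tilde s_m-s_m^*)\mathbf 1_{\mathcal G^c}\|_2^2\le\big\|2\sqrt K+|s_m^*|\big\|_4^2\;q(\mathcal G^c)^{1/2}\le CKe^{-K/2}.$$

Combining the three error terms gives $\|\tilde s_m-s_m^*\|_2^2\le C(K^4\mathcal E^m+e^{-K/4})$. Summing over $m$ proves the theorem. $\square$
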